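# Jensen's force and the connectivity threshold between asynchronous and critical states

Claude

*Autonomous unpublished manuscript*

## Abstract

One model of excitatory and inhibitory binary neurons has been used to describe both the asynchronous and the critical state of the cortex. We ask how many synapses per neuron it takes to turn the first into the second, and answer for frozen random hyper-regular networks with a piecewise-linear transfer function. Take $N$ nodes, an inhibitory fraction $0<\alpha<1/2$, connectivity $k\sim\kappa\ln N$ and the mean-field critical coupling. Start from independent random states, and observe the network between times $N^2$ and $\exp(N^{1/5})$. We prove that there is a sharp threshold
$$\kappa_c=[\ln2+\alpha\ln\alpha+(1-\alpha)\ln(1-\alpha)]^{-1}.$$
Below it, Jensen's force pins the activity at $1/2$, and the mean pairwise correlation is $N^{-1+\kappa/\kappa_c+o(1)}$. Above it, the force acts as two reflecting walls. The activity performs a Wright–Fisher diffusion between them, and the correlation has an explicit positive limit. We also find the law in the transition window. Along the way we prove that, at any bounded coupling and for $k$ between a large constant and $O(\ln N)$, the activity follows the annealed map for stretched-exponential times.

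---

Spontaneous cortical activity has two competing descriptions. In an *asynchronous* state, neurons are almost uncorrelated and the population rate hardly moves. In a *critical* state, correlations span the network and the population rate fluctuates widely and slowly.

A single minimal model has been cited in support of both. Larremore et al. [1] found that inhibition makes the activity of excitable networks ceaseless. At the mean-field critical coupling $\gamma_c$ they observed avalanches and a broad distribution of activity. Buendía et al. [2] simplified the model and traced its low-activity intermediate (LAI) phase to *Jensen's force*, the gap between the mean response of a node and its response to the mean input. They identified that phase with the asynchronous state, and noted that at $\gamma_c$ the force selects the activity $1/2$. They described $\gamma_c$ as a continuous transition whose nature remained open. They also suggested, from simulations, that their annealed theory is exact for large frozen networks.

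These observations raise a question. Jensen's force is present at every finite connectivity, and at $\gamma_c$ it pulls the activity towards a single value. **How large must the connectivity be before the network escapes this pull and becomes critical?**

The closest earlier work is numerical or heuristic. Refs. [1, 3] model the activity as a random walk with little drift over a wide range. In [3] the ends of that range are estimated from the mean and variance of the input, independently of $N$. Li and Shew [4] pass between critical and asynchronous behavior by changing synaptic strengths. Menesse and Kinouchi [5] separate sparse from highly connected networks by the ratio $k/N$.

On the mathematical side, the classical justification of annealed equations [6] requires the ancestors of a node to be distinct. It therefore stops after about $\ln N/\ln k$ steps, whereas our question concerns times that are powers of $N$. Long-time results exist for the threshold contact process [7], and Wright–Fisher limits for voter models [8]. They use monotonicity or duality, which inhibition and clipping remove.

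Here we show that the answer is $k\sim\kappa_c\ln N$, and we describe the fluctuations on both sides of the threshold. The main step is to construct a collective variable of the frozen network whose drift equals the annealed one up to an error smaller than $1/N$.

## 1 Models and Results

### 1.1 Minimal model

Fix a rational $\alpha\in(0,1/2)$, and put
$$\beta=1-2\alpha,\qquad \gamma_c=1/\beta,\qquad T=\exp(N^{1/5}).$$
Of the $N$ nodes, $\alpha N$ are inhibitory ($\sigma_j=-1$) and the rest are excitatory ($\sigma_j=1$). In a *hyper-regular* network, every node has $(1-\alpha)k$ excitatory and $\alpha k$ inhibitory in-neighbors, and the same numbers of out-neighbors. We allow self-links but not repeated links.

Given the state $x(t)\in\{0,1\}^N$, the nodes are updated independently, as in [2]:
$$\Pr[x_i(t+1)=1\mid x(t)]=f(\Lambda_i),\qquad \Lambda_i=\frac\gamma k\sum_{j\to i}\sigma_jx_j(t),\qquad f(\Lambda)=\min(1,\max(0,\Lambda)).$$
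The activity is $s(t)=N^{-1}\sum_ix_i(t)$.

We call a network *typical* if it satisfies two conditions on its wiring, given in Methods. For $k=O(\ln N)$, a uniformly random hyper-regular network is typical with probability tending to one (Supplementary section 1, hereafter SI-1). All limits below hold along any sequence of typical networks. Probabilities refer to the dynamics, with the network frozen.

### 1.2 The annealed map on quenched networks

Let $J\sim\mathrm{Bin}((1-\alpha)k,s)$ and $L\sim\mathrm{Bin}(\alpha k,s)$ be independent. The annealed map of [2] is
$$\Phi(s)=\mathbb E f\big(\gamma(J-L)/k\big).$$

**Theorem 1.** *Fix $\Gamma>\gamma_c$ and $K>0$. There is $k_0=k_0(\alpha,\Gamma)$ such that the following holds for large $N$, for $k_0\le k\le K\ln N$ and for $0<\gamma\le\Gamma$. On a typical network, from any initial state, with probability at least $1-1/T$,*
$$|s(t+1)-\Phi(s(t))|\le N^{-1/4}\qquad\text{for all }\ \ln N\le t\le T.$$

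This has two consequences at fixed $k\ge k_0$.

First, if $1/(1-\alpha)<\gamma\le\Gamma$, then $\Phi'(0)=\gamma(1-\alpha)>1$ and $\Phi>0$ on $(0,1]$. Hence $\min_{[\delta,1]}\Phi>\delta$ for small $\delta$. Activity that exceeds $\delta$ after the transient therefore stays above $\delta$ until time $T$, so the LAI phase persists on the frozen network.

Second, at $\gamma_c$ one has $\Phi(1/2)=1/2$ and $\Phi'(1/2)=1-\lambda_k\in(0,1)$, where (SI-2)
$$\lambda_k=2\Pr[\mathrm{Bin}(k-1,\tfrac12)<\alpha k]\ \underset{k\to\infty}{\sim}\ \frac1\beta\sqrt{\frac{8\alpha(1-\alpha)}{\pi k}}\;e^{-k/\kappa_c}.\tag{1}$$
For $\gamma$ near $\gamma_c$, the map thus contracts an interval around $1/2$, and its fixed point is Lipschitz in $\gamma$. At fixed connectivity this state has finite susceptibility and finite relaxation time. It is not critical.

### 1.3 Jensen's force at the mean-field critical point

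At $\gamma_c$ the mean input equals $s$, so Jensen's force is $F(s)=\Phi(s)-s$. It comes entirely from inputs that fall outside $[0,1]$. Flipping all nodes sends $\Lambda$ to $1-\Lambda$, and therefore
$$F(s)=W(s)-W(1-s),\qquad W(s)=\frac{\mathbb E(L-J)_+}{\beta k}.$$
A negative input is a large deviation. We show in SI-2 that $W(s)=e^{-k(I(s)+o(1))}$, with
$$I(s)=-\min_{z>0}\big[(1-\alpha)\ln(1-s+s/z)+\alpha\ln(1-s+sz)\big].$$
This function increases strictly, with $I(0+)=0$ and $I(1/2)=1/\kappa_c$.

The force competes with noise whose variance is of order $1/N$ per step. For $k\sim\kappa\ln N$ and $s<1/2$, it should win exactly when $\kappa I(s)<1$. For $\kappa>\kappa_c$ we accordingly define $s_\kappa\in(0,1/2)$ by
$$I(s_\kappa)=1/\kappa.$$

### 1.4 The connectivity threshold

**Theorem 2.** *Consider typical networks with $k/\ln N\to\kappa\in(0,\infty)$. Let the nodes be initially active independently, with a fixed probability $s_0\in(0,1)$. Take integer times $N^2\le t_N\le T$, and write $s_N(r)=s(t_N+\lfloor r\tau\rfloor)$, with $\tau$ as below. The following limits hold in the sense of finite-dimensional distributions, where $B$ is a standard Brownian motion.*

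**(i) Asynchronous state.** *Suppose $\gamma=\gamma_c$ and $\kappa<\kappa_c$. Put $\ell=(8\beta^2N\lambda_k)^{-1/2}$ and $\tau=1/(2\lambda_k)$. Then $(s_N-\frac12)/\ell$ converges to the stationary solution of*
$$dY=-\tfrac12Y\,dr+dB.$$

**(ii) Transition window.** *Suppose $\gamma=\gamma_c$ and $\Theta_N:=2N\lambda_k/(\beta k)^2\to\Theta\in(0,\infty)$. Put $\ell=1/(2\beta^2k)$ and $\tau=N/(\beta k)^2$. Then $(s_N-\frac12)/\ell$ converges to the stationary solution of*
$$dY=-\tfrac\Theta2\sinh Y\,dr+dB,$$
*whose density is proportional to $e^{-\Theta\cosh y}$.*

**(iii) Critical state.** *Suppose $\kappa>\kappa_c$. Put $\tau=\beta^2N$ and $\gamma=\gamma_c(1+\theta/\tau)$, with $\theta\in\mathbb R$ fixed. Then $s_N$ converges to the stationary solution of*
$$dS=\theta S\,dr+\sqrt{S(1-S)}\,dB,\qquad\text{reflected at }s_\kappa\text{ and }1-s_\kappa.$$
*Its density between the walls is proportional to $s^{-1}(1-s)^{-1-2\theta}$.*

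By Eq. (1), the window lies at
$$k=\kappa_c\big(\ln N-\tfrac52\ln\ln N\big)+O(1).$$
Above the threshold and exactly at $\gamma_c$, the log-odds $\ln[S/(1-S)]$ is uniformly distributed between the walls. As $\theta$ runs from $-\infty$ to $\infty$, the law moves from one wall to the other. A change of order $1/N$ in the coupling thus produces a macroscopic response.

### 1.5 Asynchronous and critical features

Define the pairwise correlation $PC$ as the covariance of $x_i(t_N)$ and $x_j(t_N)$, averaged over $i\ne j$, divided by the average single-node variance.

**Corollary 3.** *In the setting of Theorem 2, at $\gamma=\gamma_c$,*
$$PC\sim\frac1{2\beta^2N\lambda_k}=N^{-1+\kappa/\kappa_c+o(1)}\qquad(\kappa<\kappa_c),$$
$$PC\to1-\frac{2(1-2s_\kappa)}{\ln[(1-s_\kappa)/s_\kappa]}>0\qquad(\kappa>\kappa_c).$$
*As $\kappa\downarrow\kappa_c$, the last limit is asymptotic to $(\kappa-\kappa_c)^2/(3\beta^4\kappa_c^4)$.*

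The correlation is therefore an order parameter for the transition. Below the threshold its decay exponent varies continuously, as does the exponent of the relaxation time $\tau=N^{\kappa/\kappa_c+o(1)}$.

## Conclusions and Discussion

Tuning the coupling to $\gamma_c$ does not by itself make this model critical. Macroscopic fluctuations, correlations of order one and a relaxation time proportional to $N$ appear together when the connectivity passes $\kappa_c\ln N$. The ratio $k/N$ vanishes on both sides of this threshold.

For $\alpha=0.2$ one has $\kappa_c\approx5.19$. The simulations of [2] used $N=16000$ with $k=15$ and $k=40$, which give $\Theta_N\approx5$ and $\Theta_N\approx0.004$. Our theorems are asymptotic, but these values suggest that the two networks lie on opposite sides of the window.

The diffusion in (iii) has variance $s(1-s)/(\beta^2N)$ per step. This exceeds the value $s(1-s)/N$ used for Erdős–Rényi networks in [1, 3], by a factor of about $2.8$ at $\alpha=0.2$. The reason is that the slow mode is the *difference* between excitatory and inhibitory activity, divided by $\beta$.

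The results have limits. The constant $k_0$ produced by our proof is very large. At $\kappa=\kappa_c$ we treat only the window in (ii). The threshold uses hyper-regularity and the exact linearity of $f$ on $[0,1]$, and we make no claim about curved transfer functions or heterogeneous degrees. Finally, "asynchronous" refers here to vanishing correlations, since the activity at $\gamma_c$ is not low.

## Methods

Constants $C,c>0$ may change from line to line. They depend on the fixed parameters but not on $N$, $k$ or $t$. The history up to time $t$ is $\mathcal F_t$.

### Typical networks

Let $P_{ij}=1/k$ if $j\to i$, and $P_{ij}=0$ otherwise. This matrix is doubly stochastic. Define
$$M_{al}(w)=\sum_{j\ne j'}P_{aj}P_{aj'}(P^w)_{jl}(P^w)_{j'l},\qquad M_a(w)=\sum_lM_{al}(w).$$
Thus $M_a(w)$ is the probability that two independent backward walks from $a$ separate at once and coincide $w$ steps later. A network is *typical* if, with an absolute constant $C_0$ fixed in SI-1,
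$$\|P-N^{-1}\mathbf 1\mathbf 1^{\mathsf T}\|_{\rm op}\le\rho:=C_0k^{-1/2},\tag{T1}$$
$$\sum_{0\le w\le\ln N}\ \sum_aM_a(w)\le(\ln N)^4.\tag{T2}$$

Put $A=\gamma P\,\mathrm{diag}(\sigma)$, $g=\gamma\beta$ and $\nu=\sigma/(\beta N)$. Then $\Lambda=Ax$, and hyper-regularity gives
$$A\mathbf 1=g\mathbf 1,\qquad N^{-1}\mathbf 1^{\mathsf T}A^n=g^n\nu^{\mathsf T}\quad(n\ge1).\tag{2}$$

### The rate map

For $q\in[0,1]^N$, let the nodes be active independently with probabilities $q_j$, and set
$$R_a(q)=\mathbb E f(\Lambda_a),\qquad \chi_a(q)=\Pr\big[\Lambda_a\notin[2\Gamma/k,\,1-2\Gamma/k]\big].$$
The map $R$ is affine in each variable. It satisfies $R(s\mathbf 1)=\Phi(s)\mathbf 1$ and $\mathbb E[x(t+1)\mid\mathcal F_t]=Rx(t)$. We write $R^v$ for its $v$th iterate.

The derivatives of $R$ are expected finite differences of $f$. Since $f$ is monotone, 1-Lipschitz and equal to the identity on $[0,1]$,
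$$|\partial_jR_a|\le\Gamma P_{aj},\qquad|\partial_jR_a-A_{aj}|\le\chi_a\Gamma P_{aj},\qquad|\partial_j\partial_{j'}R_a|\le\chi_a\Gamma kP_{aj}P_{aj'}1_{j\ne j'}.\tag{3}$$

Our collective variable will be the common value to which iteration of $R$ brings all coordinates. Projecting along the deterministic dynamics is an idea we borrow from Katzenberger [9].

### Standard inequalities

Let $X$ have independent coordinates in $[0,1]$ and mean $p$, and let $h$ be a polynomial. Write $X^{l,u}$ for $X$ with its $l$th coordinate set to $u\in[0,1]$.

By the bounded-differences inequality [10], $h(X)-\mathbb Eh(X)$ is sub-Gaussian with variance proxy $V=\sum_l\sup|\partial_lh|^2$. Its tails are then at most $2e^{-y^2/2V}$, and such proxies add along martingale differences. The Efron–Stein inequality [10] gives
$$\operatorname{Var}h(X)\le\sum_l\mathbb E\sup_u|\partial_lh(X^{l,u})|^2.\tag{4}$$
Lindeberg's method, which replaces $p_l$ by $X_l$ one coordinate at a time and expands to second order, gives
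$$|\mathbb Eh(X)-h(p)|\le\sum_l\mathbb E\sup_u\big|\partial_l^2h(X_1,\dots,X_{l-1},u,p_{l+1},\dots,p_N)\big|.\tag{5}$$

## Supplementary material

### 1 Random hyper-regular networks are typical

The adjacency matrix has four blocks, according to the types of source and target. They are independent uniform biregular bipartite graphs, each of density $k/N$.

Zhu [11, Theorem 1.1] considers a uniform biregular bipartite graph with degrees $d_1\ge d_2$, smaller side of size $n$, and $d_2\le n^{2/3}/2$. Its second singular value is at most $C\sqrt{d_1}$ with probability tending to one, where $C$ is absolute. Adding the four blocks gives (T1).

For (T2), let $H$ be a set of $O(\ln N)$ links, and let $j\to i$ be a link outside $H$. We claim that
$$\Pr[j\to i\text{ present}\mid H\text{ present}]\le 2k/(\alpha^2N).\tag{6}$$
Take a network containing $H$ and $j\to i$. Choose a link $j'\to i'$ of the same block, outside $H$, such that $j\to i'$ and $j'\to i$ are absent. There are at least $\alpha^2Nk-|H|-2k^2\ge\alpha^2Nk/2$ choices. Exchanging the two targets gives a hyper-regular network containing $H$. Each such network arises in at most $k^2$ ways, which proves (6).

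Now list $a$, then the nodes of the first walk in the definition of $M_a(w)$, then those of the second. On the event defining $M_a(w)$, the list has a repeat. The step that produces the first repeat uses a link not used before, because the walks have different first steps.

Given the earlier steps, the network is uniform among those containing the links already used. By (6), a step reaches a specified node through a new link with probability at most $C/N$. Hence $\mathbb EM_a(w)\le C(w+1)^2/N$. The sum in (T2) has mean $O((\ln N)^3)$, and Markov's inequality completes the proof. ∎

### 2 Asymptotics of Jensen's force

**The rate function.** The expression minimized in the definition of $I$ has positive second derivative in $\ln z$ and diverges at both ends. Its minimizer is therefore unique and smooth in $s$. At the minimizer,
$$\frac{(1-\alpha)s/z}{1-s+s/z}=\frac{\alpha sz}{1-s+sz}=:\mu,\qquad I'(s)=\frac{s-2\mu}{s(1-s)}.$$
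Here $z\ne1$, since $\alpha\ne1/2$. It follows that
$$\frac1\mu=\frac{1-\alpha}\mu+\frac\alpha\mu=2+\frac{1-s}s\Big(z+\frac1z\Big)>\frac2s,$$
so $I'>0$. Also $0\le I(s)\le-\ln(1-s)$, so $I(0+)=0$. At $s=1/2$ the minimizer is $z=(1-\alpha)/\alpha$, which gives
$$I(1/2)=1/\kappa_c,\qquad I'(1/2)=2\beta^2.$$

**The force and its derivative.** We have $\Pr[L>J]/(\beta k)\le W\le\Pr[L>J]/\beta$. Cramér's theorem thus gives $k^{-1}\ln W\to-I$.

The ratio $W(s)/(1-s)^k$ is a polynomial in $s/(1-s)$ with nonnegative coefficients. Its logarithm is therefore convex in $\ln[s/(1-s)]$. When convex functions converge to a smooth limit, they and their derivatives converge locally uniformly. Hence
$$k^{-1}\ln W\to-I,\qquad k^{-1}(\ln W)'\to-I',\qquad\text{locally uniformly on }(0,1).\tag{7}$$

Let $J'$ and $L'$ have one trial fewer than $J$ and $L$. Differentiating the binomial laws gives
$$\beta W'(s)=-(1-\alpha)\Pr[L>J']+\alpha\Pr[L'\ge J].$$
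At $s=1/2$, flipping the inhibitory inputs shows that both probabilities equal $\Pr[\mathrm{Bin}(k-1,\frac12)<\alpha k]$. Thus $F'(1/2)=2W'(1/2)=-\lambda_k$. Stirling's formula gives the asymptotics in Eq. (1), since successive terms of the binomial tail have limiting ratio $\alpha/(1-\alpha)$.

By (7), $W'(\frac12+u)=-(1+o(1))\frac{\lambda_k}2e^{-2\beta^2ku}$ uniformly for bounded $ku$. So $F'(\frac12+u)=-(1+o(1))\lambda_k\cosh(2\beta^2ku)$, and
$$F(\tfrac12+u)=-(1+o(1))\,\lambda_k\frac{\sinh(2\beta^2ku)}{2\beta^2k}\qquad\text{uniformly for bounded }ku.\tag{8}$$

Finally, fix $\delta>0$. By (7), $W'<0$ on $[\delta,1-\delta]$, and $|W'(\frac12-u)|\ge c\lambda_ke^{cku}$ for $0\le u\le\frac12-\delta$. This lower bound exceeds $\lambda_k$ once $ku$ exceeds a large constant. Combining the two ranges,
$$(1-o(1))\lambda_k\le-F'\le e^{-ck}\qquad\text{on }[\delta,1-\delta].\tag{9}$$

### 3 The rate map makes all nodes alike

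Write $\|q\|^2=N^{-1}\sum_iq_i^2$ and $\operatorname{osc}(q)=\min_z\|q-z\mathbf 1\|$.

**Lemma 4.** *For all $q\in[0,1]^N$, $\operatorname{osc}(Rq)\le C_1k^{-1/2}\operatorname{osc}(q)$, where $C_1=C_1(\alpha,\Gamma)$.*

*Proof.* We first compare a sum of unequal Bernoulli variables with a binomial, in the spirit of [12]. Let $\psi(n)=f(\gamma(\pm n+n_0)/k)$ for some $n_0$. Since $f(y)=y_+-(y-1)_+$, the second differences satisfy $\sum_n|\Delta^2\psi(n)|\le2\Gamma/k$.

Let $H(q_1,\dots,q_n)=\mathbb E\psi(X_1+\dots+X_n)$, with independent $X_j\sim\mathrm{Bernoulli}(q_j)$. Write $q_j=\bar q+e_j$ with $\sum_je_j=0$, and let $|e|$ be the Euclidean norm. Along the path $\bar q+ue$, $0\le u\le1$,
$$\frac{dH}{du}=\frac1{2n}\sum_{j\ne j'}(e_j-e_{j'})(\partial_jH-\partial_{j'}H)=-\frac u{2n}\sum_{j\ne j'}(e_j-e_{j'})^2\,\mathbb E\Delta^2\psi(\Sigma_{jj'}),$$
where $\Sigma_{jj'}$ is the sum without $X_j$ and $X_{j'}$.

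By concavity of $y(1-y)$, the variance of $\Sigma_{jj'}$ is at least
$$(1-u)n\bar q(1-\bar q)-\tfrac12\ge(1-u)|e|^2-\tfrac12.$$
A sum of independent Bernoulli variables with variance $V$ has atoms at most $\frac1{2\pi}\int_{-\pi}^\pi e^{-V(1-\cos y)}dy\le C(1+V)^{-1/2}$, by Fourier inversion. Thus $|dH/du|\le C|e|k^{-1}(1-u)^{-1/2}$, and
$$|H(q)-H(\bar q,\dots,\bar q)|\le C|e|/k.$$

Now take $q\in[0,1]^N$, and let $d$ be $q$ minus its mean. Apply the comparison to the excitatory inputs of node $i$, conditionally on the inhibitory ones, and then with the roles exchanged. This gives
$$|R_i(q)-G(q_i^E,q_i^I)|\le\frac Ck\Big(\sum_{j\to i}d_j^2\Big)^{1/2}.$$
Here $q_i^E$ and $q_i^I$ are the averages of $q$ over the two groups of inputs. The function $G$ does not depend on $i$ and is $\Gamma$-Lipschitz in each argument.

The root mean square over $i$ of the right side is $Ck^{-1/2}\|d\|$. By (T1), $\operatorname{osc}(q^E)$ and $\operatorname{osc}(q^I)$ are at most $\rho\|d\|/\alpha$. The lemma follows. ∎

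Choose $k_0$ so that $C_1\le k_0^{1/4}$ and $\ln k_0\ge300\max(1,\ln\Gamma)$. Put
$$m=\lceil12\ln N/\ln k\rceil,\qquad \bar R^v=N^{-1}\sum_iR_i^v,\qquad Z=\bar R^m,\qquad Z_t=Z(x(t)).$$
For large $N$ we have $m\le\ln N$ and $\Gamma^m\le N^{1/20}$. If $k\to\infty$, then $\Gamma^m=N^{o(1)}$.

Lemma 4 gives $\operatorname{osc}(R^mq)\le N^{-3}$. Hence, uniformly in $q$ and $i$,
$$R_i^m(q)=Z(q)+O(N^{-2}),\qquad Z(Rq)=\Phi(Z(q))+O(N^{-2}).\tag{10}$$

### 4 Proof of Theorem 1

Let $D_w$ be the Jacobian of $R$ at $R^wq$. The chain rule gives
$$\partial_l^2R^v=\sum_{w<v}D_{v-1}\cdots D_{w+1}\,R''(R^wq)[\partial_lR^w,\partial_lR^w].$$
With (3), we obtain
$$|\partial_lR_i^v|\le\Gamma^v(P^v)_{il},\qquad|\partial_l^2R_i^v(q)|\le k\Gamma^{2v}\sum_{w<v}\sum_a(P^{v-1-w})_{ia}\,\chi_a(R^wq)\,M_{al}(w).\tag{11}$$

For $0\le v\le m$, consider the difference
$$\bar R^v(x(t+1))-\bar R^{v+1}(x(t)).\tag{12}$$
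Average (11) over $i$, bound $\chi_a$ by 1, and use (5) and (T2). Given $\mathcal F_t$, the mean of (12) is at most $k\Gamma^{2m}(\ln N)^4/N$ in absolute value. Its centered part has variance proxy $\Gamma^{2m}/N$.

Each difference therefore exceeds $N^{-1/3}$ in absolute value with probability at most $2\exp(-cN^{7/30})$. Let $\mathcal E$ be the event that none does, for $v\le m$ and $t\le3T$. For the random initial state of Theorem 2, also include in $\mathcal E$ the bound $|Z_0-\Phi^m(s_0)|\le N^{-1/3}$, to which the same estimate applies. A union bound gives $\Pr(\mathcal E)\ge1-1/T$.

On $\mathcal E$, Eq. (10) and a telescoping sum over $v$ give
$$|Z_{t+1}-\Phi(Z_t)|\le2N^{-1/3},\qquad|s(t+m)-Z_t|\le mN^{-1/3}\qquad(t\le2T).\tag{13}$$
Since $\Phi$ is $\Gamma$-Lipschitz, Theorem 1 follows. ∎

When $k\to\infty$, the same telescoping sum gives
$$\mathbb E\big(s(t+m)-Z_t\big)^2\le N^{-1+o(1)}.\tag{14}$$

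### 5 A Langevin equation accurate beyond order $1/N$

From now on assume the hypotheses of Theorem 2, and take $\Gamma=2\gamma_c$. The drift error found so far is $N^{-1+o(1)}$, which is too large over $N$ steps. We improve it by showing that every node is rarely clipped, including the few nodes near short loops.

Choose $\delta>0$ with $2\delta<\min(s_0,1-s_0)$ and $\kappa I(2\delta)<1/4$. Set $\theta=0$ in cases (i) and (ii). Because the input concentrates at its mean,
$$\Phi(s)-s=F(s)+\frac\theta{\beta^2N}\,(s+o(1))\qquad\text{uniformly on }[\delta,1-\delta].\tag{15}$$
By (7), this drift is at most $N^{-c}$ in absolute value. It is at least $N^{-1/4}$ on $[\delta,2\delta]$ and at most $-N^{-1/4}$ on $[1-2\delta,1-\delta]$. On $\mathcal E$ we thus have $Z_0=s_0+o(1)$, and induction with (13) gives
$$Z_t\in[\delta,1-\delta],\qquad|Z_{t+1}-Z_t|\le N^{-c}\qquad(t\le2T).\tag{16}$$

**Lemma 5.** *Let $m\le t\le2T$ and $p=Rx(t)$. Form $X$ from $x(t+1)$ by replacing a fixed, possibly empty, set of coordinates by those of $p$. Then, uniformly in these choices, in the nodes $a,l$ and in $w<m$,*
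$$\mathbb E\sup_u\chi_a(R^wX^{l,u})\le N^{-c}.$$

*Proof.* Put $h_v=(AR^v)_a$. The number $h_w(q)$ is the mean input of $a$ under the product law with means $R^wq$. If it lies in $[\delta/2,1-\delta/2]$, Hoeffding's inequality gives $\chi_a(R^wq)\le e^{-ck}$. Since $k\asymp\ln N$, it suffices to show that, with probability at least $1-e^{-ck}$, $h_w(X^{l,u})$ lies in that interval for all $u$.

Let $\omega_n$ be the largest Euclidean norm of a row of $P^n$. By (T1), $\omega_n\le\min(1,\rho^n+N^{-1/2})$. Changing one coordinate changes $h_w$ by at most $\Gamma^{w+1}\omega_{w+1}=o(1)$. So we need only control $h_w(X)$.

Telescoping backward in time,
$$h_w(X)=h_m\big(x(t+1+w-m)\big)+\sum_{v=w}^{m-1}U_v.$$
Here $U_w=h_w(X)-h_w(p)$. For $v>w$, $U_v=h_v(x(t'))-h_v(Rx(t'-1))$ with $t'=t+1+w-v$. On $\mathcal E$, the first term lies within $o(1)$ of $[\delta,1-\delta]$, by (2), (10) and (16).

Center each $U_v$ by its conditional mean given the preceding history. In order of increasing time, the centered terms are martingale differences. Their total variance proxy is at most
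$$\sum_{v<m}\Gamma^{2v+2}\omega_{v+1}^2\le C/k.$$
Their sum therefore exceeds $\delta/4$ in absolute value with probability at most $e^{-ck}$. It remains to show that the conditional means sum to $o(1)$.

*Small $v$.* Each input has standard deviation at most $\Gamma/(2\sqrt k)$, so $|R_j(q)-f((Aq)_j)|\le\Gamma/(2\sqrt k)$ for every $q$. If $X'$ has independent coordinates in $[0,1]$ and mean $p'$, it follows that $\mathbb E|R_j(X')-R_j(p')|\le2\Gamma/\sqrt k$. By the first bound in (11), the conditional mean of $U_v$ is at most $2\Gamma^{v+1}/\sqrt k$ in absolute value. It vanishes for $v=0$. The terms with $v<24$ thus contribute $o(1)$.

*Large $v$.* By (5) and (11), the conditional mean of $U_v$ is bounded by
$$k\Gamma^{2v+1}\sum_{n<v}\big(P^{v-n}M(n)\big)_a.$$
Each summand is at most $\omega_{v-n}(\ln N)^4$, by (T2). It is also at most $\max_bM_b(n)\le\omega_{n+1}^2$. One of $v-n$ and $n+1$ is at least $v/2$, so the bound is at most
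$$vk\Gamma^{2v+1}(\ln N)^4\big(\rho^{v/2}+N^{-1/2}\big).$$
The sum over $24\le v<m$ is $O(k^5\rho^{12})+N^{-1/2+o(1)}=o(1)$. ∎

**Proposition 6.** *For $m\le t\le2T$,*
$$Z_{t+1}=\Phi(Z_t)+\zeta_{t+1}+\eta_{t+1}+b_t,\qquad\zeta_{t+1}=\nu\cdot\big(x(t+1)-Rx(t)\big),\tag{17}$$
*where $b_t$ is $\mathcal F_t$-measurable, $\eta_{t+1}$ is a martingale difference, and*
$$\mathbb E|b_t|+\mathbb E\eta_{t+1}^2\le N^{-1-c}.$$

*Proof.* Put $b_t=\mathbb E[Z_{t+1}\mid\mathcal F_t]-\Phi(Z_t)$. Combining (5), (10), (11), Lemma 5 and (T2),
$$\mathbb E|b_t|\le O(N^{-2})+\frac{k\Gamma^{2m}}N\,(\ln N)^4N^{-c}.$$

The remainder $\eta_{t+1}$ is the conditionally centered value of $Z(x)-\nu\cdot x$ at $x=x(t+1)$. To bound its variance, use
$$D_{m-1}\cdots D_0-A^m=\sum_{w<m}A^{m-1-w}(D_w-A)D_{w-1}\cdots D_0.$$
Together with (2), (3) and $g=1+O(1/N)$, this gives
$$|\partial_lZ(q)-\nu_l|\le\frac{\Gamma^m}N\sum_{w<m}\sum_a\chi_a(R^wq)(P^{w+1})_{al}+\frac{Cm}{N^2}.$$
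The double sum is at most $m$, so its square is at most $m$ times itself. Eq. (4) and Lemma 5 now give
$$\mathbb E\eta_{t+1}^2\le C\Gamma^{2m}m^2N^{-1-c}+Cm^2N^{-3}.$$
Since $\Gamma^m=N^{o(1)}$, both bounds have the stated form after decreasing $c$. ∎

We also need the size of the main noise term. Let $\bar p$ be the mean of the coordinates of $p=Rx(t)$. Then
$$\mathbb E[\zeta_{t+1}^2\mid\mathcal F_t]=\frac{\bar p(1-\bar p)-\operatorname{osc}(p)^2}{\beta^2N},\qquad\mathbb E[\zeta_{t+1}^4\mid\mathcal F_t]\le\frac C{N^2}.\tag{18}$$
Lemma 4 gives $\operatorname{osc}(p)^2=O(1/k)$. On $\mathcal E$ we have $\bar p=s(t+1)+o(1)=Z_t+o(1)$, by (13) and (16).

### 6 Proof of Theorem 2

Put $\ell=1/2$ in case (iii). In all three cases $\tau=4\beta^2N\ell^2$ and $N^c\le\tau\le N$. By (14), it suffices to study
$$S_N(r)=Z_{t_N-m+\lfloor r\tau\rfloor},\qquad Y_N=(S_N-\tfrac12)/\ell.$$
We do so on arbitrary compact intervals $[r_0,r_1]$, allowing $r_0<0$.

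Sum (17) over such an interval and divide by $\ell$. The $b_t$ terms have total expected size $O(\tau\ell^{-1}N^{-1-c})=o(1)$. By Doob's inequality, the running sum of the $\eta_t$ terms has expected squared maximum $O(\tau\ell^{-2}N^{-1-c})=o(1)$. Therefore, uniformly over grid times and in probability,
$$Y_N(r)=Y_N(r_0)+\int_{r_0}^r\frac\tau\ell\big[\Phi(S_N)-S_N\big]\,dr'+\mathcal M_N(r)+o(1).\tag{19}$$
By (18), the martingale $\mathcal M_N$ has predictable quadratic variation $\int_{r_0}^r4S_N(1-S_N)\,dr'+o(1)$. Its increments have conditional second and fourth moments $O(\tau^{-1})$ and $O(\tau^{-2})$. Hence it is tight, and its limits are continuous martingales.

**Cases (i) and (ii).** Write $u_t=Z_t-\frac12$. On $\mathcal E$, Eqs. (9) and (16) give
$$|u_t+F(Z_t)|\le\big(1-(1-o(1))\lambda_k\big)|u_t|.$$
By Proposition 6 and (18), uniformly for $m\le t\le2T$,
$$\mathbb Eu_{t+1}^2\le\big(1-(2-o(1))\lambda_k\big)\mathbb Eu_t^2+\frac{1+o(1)}{4\beta^2N}.$$
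In both cases $\lambda_k\ge1/N$ for large $N$. Iterating,
$$\mathbb Eu_t^2\le\frac{1+o(1)}{8\beta^2N\lambda_k}\qquad(N^2/2\le t\le2T).\tag{20}$$
Thus $\mathbb EY_N(r)^2$ is at most $1+o(1)$ in case (i), and at most $1/\Theta+o(1)$ in case (ii).

By (8), the drift in (19), as a function of $y=Y_N$, converges locally uniformly. The limit is $-y/2$ in case (i), where $k\ell\to0$, and $-\frac\Theta2\sinh y$ in case (ii). Since $\ell\to0$, the variance rate tends to 1.

We now apply the diffusion approximation theorem [13, Theorem 7.4.1]. It gives convergence to the solution of a well-posed equation when the initial laws converge and, until exit from any bounded set, the jumps vanish and the drift and quadratic variation converge. Every subsequence therefore has a further subsequence whose limit solves the stated equation on all of $\mathbb R$, with bounded second moments.

Both limiting drifts have derivative at most $-c$. Two solutions driven by the same noise thus approach each other exponentially fast. Letting $r_0\to-\infty$ identifies the limit as the stationary solution.

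**Case (iii): the walls.** Fix a small $\epsilon>0$. By (7), (15) and the bound on the mean of (12), there is $c=c(\epsilon)>0$ such that
$$\mathbb E[Z_{t+1}-Z_t\mid\mathcal F_t]\ge N^{-1+c}\qquad\text{whenever }Z_t\in[\delta,s_\kappa-\epsilon].$$

Suppose that $\mathcal E$ holds and that $Z_t<s_\kappa-3\epsilon$ at some time in our interval. Take the largest $n\le N$ such that $Z\le s_\kappa-\epsilon$ at all times $t-n,\dots,t$. If $n<N$, then $Z_{t-n}\ge s_\kappa-2\epsilon$ by (16). If $n=N$, the accumulated drift is at least $N^c$. In either case, the martingale part of $Z_t-Z_{t-n}$ is at most $-\epsilon-\frac12nN^{-1+c}$.

For fixed $n$, this martingale has variance proxy $nN^{-1+o(1)}$. The deviation thus has probability at most $\exp(-N^{c/2})$. Take a union bound over $n$ and the $O(N)$ times $t$, and repeat the argument at the upper wall. With probability tending to one, $S_N$ stays within $3\epsilon$ of $[s_\kappa,1-s_\kappa]$.

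**Case (iii): the limit.** By (7), $NF\to0$ uniformly on $[s_\kappa+\epsilon,1-s_\kappa-\epsilon]$. There the drift of $S_N$ is $\theta S_N+o(1)$.

The jumps of $S_N$ vanish, and it stays within $3\epsilon$ of $[s_\kappa,1-s_\kappa]$. Any oscillation larger than $10\epsilon$ must therefore contain one of size $\epsilon$ taking place wholly in the inner interval. By (19), such an oscillation is unlikely to occur in a short time. Hence $S_N$ is tight, and its limits $S$ are continuous with values in $[s_\kappa,1-s_\kappa]$.

Along a convergent subsequence, (15) and (19) give
$$S(r)=S(r_0)+\int_{r_0}^r\theta S\,dr'+\int_{r_0}^r\sqrt{S(1-S)}\,dB+Q(r),$$
where $Q$ is the continuous limit of the running sums of $F(Z_t)$. It is constant on time intervals during which $S$ is strictly between the walls. By (9), it is nondecreasing while $S<1/2$ and nonincreasing while $S>1/2$. This is the Skorokhod equation for reflection at the two walls.

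The coefficients are Lipschitz on $[s_\kappa,1-s_\kappa]$, so the equation has a unique solution [14]. A nondegenerate reflected diffusion on a compact interval is uniformly ergodic. Letting $r_0\to-\infty$ therefore identifies $S$ as stationary. Its density $\varphi$ satisfies the zero-flux equation $\frac12(s(1-s)\varphi)'=\theta s\varphi$, which gives $\varphi\propto s^{-1}(1-s)^{-1-2\theta}$. ∎

### 7 Proof of Corollary 3

Let $\bar v$ be the average single-node variance at time $t_N$. Then
$$\operatorname{Var}s(t_N)=\bar v/N+(1-1/N)\,\bar v\,PC.$$
By Lemma 4 and convexity of $\operatorname{osc}$, the vector $\mathbb Ex(t_N)=\mathbb ERx(t_N-1)$ has oscillation $O(k^{-1/2})$. Its mean tends to $1/2$ by Theorem 2. Hence $\bar v\to1/4$.

For $\kappa<\kappa_c$, the Gaussian limit together with (14) and (20) gives $\operatorname{Var}s(t_N)\sim\ell^2$. Since $\ell^2\gg1/N$, we get $PC\sim4\ell^2=1/(2\beta^2N\lambda_k)$.

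For $\kappa>\kappa_c$, the limiting density is $[2s(1-s)\ln((1-s_\kappa)/s_\kappa)]^{-1}$ between the walls. So $PC\to4\operatorname{Var}S=1-4\,\mathbb E[S(1-S)]$, which is the stated expression.

As $\kappa\downarrow\kappa_c$, this expression is asymptotic to $(1-2s_\kappa)^2/3$. Finally, $I'(1/2)=2\beta^2$ gives $1-2s_\kappa\sim(\kappa-\kappa_c)/(\beta\kappa_c)^2$. ∎
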